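# A ratchet effect in subsampling MCMC for Bayesian model selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** When marginal likelihoods are computed by stochastic optimisation, a sampler can store the best estimate for each model and improve it whenever that model is proposed again. This gives the right posterior once every model has been proposed often enough. We ask whether the improvements are harmless before then, and show that they are not. We construct a Gaussian regression with $p$ covariates and polynomially many observations on which the exact add/delete chain has polynomial relaxation time. Stochastic gradient estimates with relative error at most $\varepsilon$ confine the sampler, for $e^{c\varepsilon^2p}$ iterations, to a set of posterior mass $O(e^{-c\varepsilon^2p})$. Never improving the estimates would have given an error of at most $\varepsilon+o(1)$ in polynomial time. For identically distributed errors we compute the false model size on which the sampler settles, and show that running averages of unbiased estimates fail too. In a variant, the sampler misses a single model of posterior probability at least $1-e^{-p}$. Finally, letting the improvements take effect only at doubling times removes the effect for every posterior and preserves consistency.

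**Keywords:** Bayesian model selection · Subsampling · Adaptive MCMC · Self-interacting chains · Tall data

## 1 Introduction

Bayesian comparison of models $m\in\mathcal M$ rests on their marginal likelihoods $p(\mathbf y|m)$, through the posterior $\pi(m)\propto p(\mathbf y|m)p(m)$. When $\mathcal M$ is too large to enumerate, $\pi$ is explored by a Metropolis–Hastings chain. A symmetric proposal $m^\star$ is then accepted with probability

$$\min\left\{1,\frac{p(\mathbf y|m^\star)p(m^\star)}{p(\mathbf y|m)p(m)}\right\}.\tag{1}$$

For tall data, even Laplace approximations of the terms in (1) are expensive. Lachmann, Storvik, Frommlet and Hubin (2022, Algorithm 4) therefore run a subsampling optimiser each time a model is proposed. An unfinished optimisation gives a lower bound, so they store the largest value obtained for each model and use it in (1). They prove that the stored values, and with them the renormalised posterior estimates, converge.

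That argument needs all $2^p$ models to be visited many times, which never happens when $p$ is large. In a feasible run, a few estimates are very good, most are first attempts, and the path of the chain decides which are which. This suggests a question that we have not seen asked. *Suppose that every estimate is already within one per cent of its limit, and that the exact chain mixes rapidly. Can improving the estimates along the way do any harm?*

There are good reasons to expect that it cannot. Each improvement moves a stored value towards the truth. Each intermediate kernel mixes rapidly and has an invariant law within one per cent of $\pi$. A sampler that kept every first estimate for ever would be accurate. So would a pseudo-marginal sampler (Andrieu and Roberts, 2009), whose target is proportional to the prior times the mean estimate.

General perturbation bounds do not settle the matter. They require the error to be small relative to the inverse convergence time (Alquier et al., 2016; Negrea and Rosenthal, 2021), or roughly its square root (Birrell and Rey-Bellet, 2020; Lin, Liu and Smith, 2023).

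The closest negative results concern transience on infinite spaces. Medina-Aguayo, Lee and Roberts (2016) give transient examples of Monte Carlo within Metropolis, one of them with a period-three pattern in the noise. That algorithm has no memory and is not consistent. Łatuszyński, Roberts and Rosenthal (2013) give a transient adaptive Gibbs sampler. Amir, Benjamini, Gurel-Gurevich and Kozma (2020) make a walk on $\mathbb Z^2$ transient by increasing conductances within $[1,2]$ in response to its path, which is impossible for increases fixed in advance (Li and Park, 2026). In these last two constructions the adaptation is designed to steer the chain. Here the adaptation is prescribed, and it can only correct errors.

Our objective is to show that it can nevertheless cause complete failure for an exponentially long time. The mechanism resembles the asymmetric ratchets of statistical physics (Reimann, 2002). While the chain waits at a mode, it proposes each neighbour many times and perfects its estimate. A bottleneck model that is adjacent to one mode and two steps from another is therefore easier to cross in one direction. In high dimension the chain keeps meeting new bottlenecks, so the asymmetry does not wear off. We also give a remedy, which applies the idea of increasingly rare adaptation of Chimisov, Łatuszyński and Roberts (2018) to the stored estimates.

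Section 2 defines the sampler and the regression. Section 3 proves the failure and the guarantee for the remedy. Section 4 treats three examples, and Section 5 is a discussion. Limitations and one further proof are in Appendix A.

## 2 Model selection with stored marginal likelihoods

### 2.1 The model

A model is a subset $m\subseteq\{1,\dots,p\}$, under which

$$Y_i\sim N\Big(\beta_0+\sum_{j\in m}\beta_jx_{ij},\,1\Big),\qquad i=1,\dots,n.$$

As in Lachmann et al. (2022), covariates are included independently with prior probability $q$, and the Laplace approximation is used in its BIC form. The target, which we call the posterior, is

$$\pi(m)\propto\exp\{-(\mathrm{RSS}_m+\Lambda|m|)/2\},\qquad \Lambda=\ln n+2\ln\frac{1-q}{q}.\tag{2}$$

We write $t_{\rm rel}$ for the relaxation time, or inverse spectral gap, of the chain that uses (2) exactly.

### 2.2 MCMC with stored estimates

Let $W(m,k)$ be the value stored for $m$ after its $k$th evaluation, divided by the exact value. Let $w(m)$ denote the ratio currently stored.

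> **Algorithm 1 (immediate updates).** Evaluate the initial model $m_0$ once. For $t=1,2,\dots$:
>
> 1. Form $m^\star$ from $m_{t-1}$ by flipping the inclusion of a uniformly chosen covariate.
> 2. Evaluate $m^\star$ once more and update $w(m^\star)$.
> 3. Set $m_t=m^\star$ with probability $\min\Big\{1,\dfrac{\pi(m^\star)w(m^\star)}{\pi(m_{t-1})w(m_{t-1})}\Big\}$. Otherwise set $m_t=m_{t-1}$.

When $W(m,\cdot)$ is a running maximum, this is the algorithm of Lachmann et al. with add/delete proposals. They report two estimators of $\pi$. The estimator $\hat p^{(t)}_{MC}$ is the empirical law of $m_1,\dots,m_t$. The estimator $\hat p^{(t)}_{RM}$ renormalises $\pi w$ over the models encountered.

**Condition 1.** The sequences $W(m,\cdot)$ take values in $[1/2,2]$. They are independent of each other and of the random numbers used in steps 1 and 3.

**Condition 2.** For given $\eta>0$ and $N\ge1$, $|W(m,k)-1|\le\eta$ for all $m$ and all $k\ge N$.

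**Condition 3.** For given $\varepsilon\in(0,1/2]$ and $\kappa\in(0,1]$, all $W(m,k)$ lie in $[1-\varepsilon,1]$, and $E\,W(m,1)\le1-\kappa\varepsilon$ whenever $|m|\ge p/4$.

Condition 2 says that repeated evaluation works. Condition 3 says that the estimates are accurate lower bounds and that first attempts are not exact. Dependence within each sequence is unrestricted, so both restarts and warm starts are allowed.

### 2.3 A block-orthogonal regression

Let $p=3K$, fix $s\in(0,1/8]$, and assume

$$\delta=\frac{\eta}{pN},\qquad e^{-\Lambda/2}\le(s\delta)^2,\qquad n\ge p+3.\tag{3}$$

For $q=1/2$ this holds as soon as $n\ge(s\delta)^{-4}$. Throughout, the positive constants $c$ and $C$, and those in $O(\cdot)$, depend only on $s$, and $\eta$ is sufficiently small in terms of $s$.

Take orthonormal vectors $\mathbf e_*$ and $\mathbf e_{i1},\mathbf e_{i2},\mathbf e_{i3}$, $i\le K$, in $\mathbb R^n$, all orthogonal to the constant vector. Put

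$$a_1^2=\Lambda+2\ln\delta,\qquad a_2^2=\Lambda+2\ln s,\qquad a_3^2=\Lambda-2\ln(s\delta).$$

By (3), these numbers lie in $[\Lambda/2,3\Lambda/2]$. The response is

$$\mathbf y=\sqrt n\,\mathbf e_*+\mathbf y_0,\qquad \mathbf y_0=\sum_{i=1}^K(a_1\mathbf e_{i1}+a_2\mathbf e_{i2}+a_3\mathbf e_{i3}).$$

Block $i$ has three covariates of length $\sqrt n$, proportional to

$$\mathbf e_{i1},\qquad a_2\mathbf e_{i1}-a_1\mathbf e_{i2},\qquad a_3\mathbf e_{i2}-a_2\mathbf e_{i3}.$$

Thus the second covariate is useful only given the first, and the third only given the other two.

**Proposition 1.** *Under $\pi$ the blocks are independent, with the following weights. Moreover, $t_{\rm rel}\le Cp/\delta$.*

| State of the block | $\emptyset$ | $\{1\}$ | $\{1,2\}$ | $\{1,2,3\}$ | any other |
|---|---|---|---|---|---|
| Weight | $1$ | $\delta$ | $s\delta$ | $1$ | $\le(s\delta)^2$ |

*Proof.* Along the path $\emptyset,\{1\},\{1,2\},\{1,2,3\}$, the explained sum of squares increases by $a_1^2$, $a_2^2$ and $a_3^2$. The second and third covariates are orthogonal to $\mathbf y$, and the third is orthogonal to the first. Hence $\{2\}$, $\{3\}$ and $\{2,3\}$ explain nothing, while $\{1,3\}$ explains $a_1^2$. The weights follow from (2) and (3).

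Every state is adjacent or equal to an end of the path. So every state $v$ is joined to $\emptyset$ by at most four steps, through states whose weights are at least $s\delta$ times that of $v$. Cauchy–Schwarz along these paths gives a spectral gap of at least $c\delta$ for one block. The full chain updates a uniformly chosen block, so its gap is that of one block divided by $K$. ∎

## 3 The ratchet and its removal

### 3.1 Moving between modes

In this subsection we assume Conditions 1 and 2. A block is *empty* in state $\emptyset$, *full* in state $\{1,2,3\}$, and *excited* otherwise. A *mode* is a model with no excited block. The chain starts at a mode.

A *cycle* runs from an arrival at a mode until the chain has left it and again reaches a mode, possibly the same one. Cycle $l\ge0$ starts at the mode $u_l$, which has $S_l$ full blocks. Let $Z_l\ge1$ count the times a block becomes excited during this cycle.

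Each block of a mode has a *near* and a *far* model, obtained by moving that block one or two steps along the path of Proposition 1. The block is *fresh* if its far model has never been evaluated.

Let $\Gamma$ be independent of everything else, with $P(\Gamma=j)=2^{-j-1}$ for $j\ge0$. Define

$$U_m=1-E\prod_{k=1}^{\Gamma}\Big(1-\frac{sW(m,k)}2\Big),\qquad D_m=s\Big(1-E\prod_{k=1}^{\Gamma}\frac{s}{s+W(m,k)}\Big).\tag{4}$$

Both lie in $[s/8,1]$ and increase with the $W(m,k)$. Both equal $s/(2+s)$ when $W\equiv1$. They turn out to be the relative rates at which blocks fill and empty.

**Lemma 1.** *Condition on the history at the start of a cycle, drop its index, and put $H=K-S+sS$. Let $E_i$ be the event that $Z=1$ and that block $i$ changes from empty to full or conversely.*

*(a) $E\,e^Z\le3$ and $E[e^Z;Z\ge2]\le C\eta$.*

*(b) $P(E_i)=(\rho_i+O(\eta))/H$ for some $\rho_i\in[s/8,1]$. If block $i$ is fresh and has far model $z$, then $\rho_i=U_z$ when it is empty and $\rho_i=D_z$ when it is full.*

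*Proof.* (a) Let $J$ be the number of excited blocks. At each iteration $J$ increases with conditional probability at most $4\delta$. Every excited state is adjacent to an end of the path, and the move to that end is always accepted. So when $J\ge1$, it decreases with conditional probability at least $1/p$. Each change of $J$ from a positive value is therefore an increase with conditional probability at most $4\delta p\le4\eta$.

If $Z\ge j+1$, then at least $j$ of the $2j-1$ changes following the first excitation are such increases. Hence $P(Z\ge j+1)\le(16\eta)^j$, which gives (a).

(b) We first consider how the chain leaves the mode $u$. Let $T\ge1/(4\delta)$ be the expected number of iterations until it does so. During this time $w(u)$ is constant and all acceptance ratios are below one. Each neighbour $v$ is proposed $T/p$ times on average, and $|w(v)-1|\le\eta$ at all but at most $N$ of these proposals. Consequently

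$$P(\text{exit to }v)=\frac{\pi(v)}{\pi(u)w(u)}\Big\{\frac Tp(1+O(\eta))+O(N)\Big\}.$$

Since $N\le4\eta T/p$, the exit probabilities are proportional to $\pi(v)(1+O(\eta))$. The same computation shows that, given exit to $v$, this model has been evaluated at least $N$ times with probability $1-O(\eta)$.

By Proposition 1, the chain thus exits to the near model of block $i$ with probability $(1+O(\eta))/H$ if the block is empty, and $s(1+O(\eta))/H$ if it is full. It exits by another flip in that block with probability $O(\eta)/H$. No far model is evaluated before the exit.

Suppose now that the exit is to the near model, evaluated at least $N$ times. Compare the rest of the cycle with a reduced process driven by the same randomness. The reduced process allows only moves of block $i$ along the path, and treats the stored ratio of the near model as $1$. It ends with probability $1/p$ at each iteration, so its mean duration is $p$. While the two processes agree, they separate with probability at most

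$$4\delta+(4s\delta+C\eta)/p=O(\eta/p)$$

per iteration. They therefore agree to the end with probability $1-O(\eta)$.

In the reduced process, moves to modes and the move from $\{1,2\}$ to $\{1\}$ are always accepted. At the near model, a return to $u$ and a trial of the far model $z$ are equally likely. The number of trials available before the return has the law of $\Gamma$. Let $W_k$ be the ratio stored for $z$ at the $k$th trial.

- If the block was empty, the trial is accepted with probability $sW_k$. The chain then goes on or back with equal probabilities. So the trial fails with probability $1-sW_k/2$.
- If the block was full, the trial is always accepted. The chain then goes on or back with odds $1:s/W_k$. So the trial fails with probability $s/(s+W_k)$.

For a fresh block, $W_k=W(z,k)$, and this sequence is independent of the history. This gives (4). For any other block, (4) holds with the conditional law of $(W_k)$, and the bounds $s/8$ and $1$ are unchanged. ∎

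**Lemma 2.** *Let $L=\lceil\eta K\rceil$. Let $\sigma$ be the first cycle at whose start more than $2L$ blocks are not fresh. Then $P(\sigma\le t)\le Ct^2e^{-c\eta p}$ for $t\ge1$.*

*Proof.* We may assume $\eta K\ge1$, since otherwise the bound is trivial. Fix a cycle $h$, and let $d_j$ be the number of blocks in which $u_h$ and $u_{h+j}$ differ. By Lemma 1, $c/K\le P(E_i)\le C/K$ for every block. So if $d_j\le L$,

$$E[e^{-d_{j+1}}\mid\text{history}]\le e^{-d_j}\Big(1-c\frac{K-L}K+C\frac LK+C\eta\Big)\le(1-c')e^{-d_j}.$$

If $d_j>L$, the left side is at most $3e^{-L}$. Hence $E\,e^{-d_j}\le Ce^{-c_1L}$ for all $j\ge L$, with some $c_1>0$. For such $j$, Markov's inequality gives

$$P(d_j\le Z_h+2)\le P(Z_h>c_1L/2)+P(d_j\le c_1L/2+2)\le Ce^{-c_1L/2}.$$

Also, $P(Z_h+\dots+Z_{h+L-1}>2L)\le(3/e^2)^L$. Exclude all these events for $h\le t$ and $L\le j\le t$.

Suppose that block $i$ is not fresh at the start of cycle $l\le t$. During some cycle $h<l$, the chain then occupied a neighbour $v$ of its far model. The model $v$ differs from $u_l$ in at most two blocks, and from $u_h$ in at most $Z_h$ blocks. This forces $l-h<L$.

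The far model is two flips from $u_l$ within block $i$, so $v$ differs from $u_l$ in that block. Block $i$ was therefore excited in one of the last $L$ cycles. There are at most $2L$ such blocks. ∎

**Lemma 3.** *There is $c_0=c_0(s)>0$ with the following property. Let $\zeta\in(0,1)$, $\eta=c_0\zeta$, $R>0$, $r=R/(1+R)$ and $t_0=\lceil Cp/(\zeta\delta)\rceil$. Each conclusion below holds with probability at least $1-Cpt^2e^{-c\zeta^2p}$.*

*(a) If $U_m\le RD_{m'}$ for all $m,m'$ of size at least $rp-2$, then each of $m_{t_0},\dots,m_t$ has at most $(r+\zeta)K$ non-empty blocks. If $m_0=\emptyset$, one can take $t_0=0$.*

*(b) If $U_m\ge RD_{m'}$ for all $m,m'$, then each of $m_{t_0},\dots,m_t$ has at least $(r-\zeta)K$ full blocks.*

*Proof.* We may assume $\zeta^2p\ge1$. Suppose that $l<\sigma$ and $S_l\ge(r+\zeta/3)K$. All far models then have size at least $rp-2$. Let $D_*\ge s/8$ be the smallest $D_m$ over models of that size or more. By Lemma 1 and $sK\le H\le K$,

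$$E[S_{l+1}-S_l\mid\text{history}]\le\frac{D_*}{H}\{R(K-S_l)-S_l\}+C\eta\le-\frac{s\zeta}{24}+C\eta.$$

The term $C\eta$ absorbs the blocks that are not fresh and the cycles with $Z_l\ge2$. For small $c_0$, the right side is at most $-c\zeta$.

Let $V_l=\exp\{\lambda(S_l-(r+\zeta/3)K)\}$, where $\lambda$ is a small multiple of $\zeta$. Since $|S_{l+1}-S_l|\le Z_l$, Lemma 1(a) and a Taylor expansion give

$$E[V_{l+1}\mid\text{history}]\le(1-c\lambda\zeta+C\lambda^2)V_l\le(1-c'\zeta^2)V_l.$$

If instead $S_l<(r+\zeta/3)K$, this expectation is at most $3$. Induction yields

$$E[V_l;\sigma\ge l]\le(1-c'\zeta^2)^lV_0+C\zeta^{-2}.$$

If $m_0=\emptyset$, then $V_0\le1$. In general $V_0\le e^{\lambda K}$, so the first term is at most $1$ for $l\ge l_0=\lceil CK/\zeta\rceil$. For these $l$,

$$P\big(S_l>(r+2\zeta/3)K,\ \sigma\ge l\big)\le Cpe^{-c\zeta^2p},\qquad P(Z_l>\zeta K/3)\le3e^{-\zeta K/3}.$$

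Every model in cycle $l$ has at most $S_l+Z_l$ non-empty blocks. A union bound over $l\le t$, together with Lemma 2, proves the claim from cycle $l_0$ onwards, and from the start if $m_0=\emptyset$.

It remains to bound the duration of the first $l_0$ cycles. Cycle $l$ contains $2Z_l$ changes of $J$. So these cycles contain at most $4l_0$ changes, except with probability $(3/e^2)^{l_0}$. At every iteration, $J$ changes with conditional probability at least $s\delta/12$. By a Chernoff bound, $4l_0$ changes occur within $Cl_0/\delta$ iterations, except with probability $e^{-cl_0}$. This proves (a).

For (b), let $U_*=\min_mU_m$. The drift is at least $(U_*/H)\{K-S_l-S_l/R\}-C\eta$, which is at least $c\zeta$ when $S_l\le(r-\zeta/3)K$. The same argument applies to $K-S_l$. ∎

### 3.2 The false posterior

**Theorem 1.** *Fix $\kappa\in(0,1]$ and $\varepsilon\in(0,1/2]$. Put $s=\kappa/8$, $\zeta=\kappa\varepsilon/64$ and $\eta=c_0\zeta$. Assume Conditions 1–3 for the regression of Section 2.3. Then $t_{\rm rel}\le Cp^2N/\varepsilon$, but there is a set $\mathcal A\subset\mathcal M$ with*

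$$\pi(\mathcal A)\le Ce^{-c\varepsilon^2p}$$

*such that Algorithm 1, started at the null model, satisfies*

$$P(\text{some model outside }\mathcal A\text{ is proposed within }t\text{ iterations})\le Cpt^2e^{-c\varepsilon^2p}.$$

*Outside this event, both $\hat p^{(t)}_{MC}$ and $\hat p^{(t)}_{RM}$ are at total variation distance at least $1-Ce^{-c\varepsilon^2p}$ from $\pi$. The constants depend only on $\kappa$.*

*Proof.* The bound on $t_{\rm rel}$ is Proposition 1. In the definition of $U_m$, use $E\,W(m,1)\le1-\kappa\varepsilon$ on $\{\Gamma=1\}$ and $W\le1$ elsewhere. In the definition of $D_{m'}$, use $W\ge1-\varepsilon$. For $|m|\ge p/4$ this gives

$$U_m\le\frac s{2+s}-\frac{s\kappa\varepsilon}8\le\frac s{2+s}\Big(1-\frac{\kappa\varepsilon}4\Big),\qquad D_{m'}\ge\frac{s}{2+s/(1-\varepsilon)}\ge\frac s{(2+s)(1+s\varepsilon)}.$$

Hence $U_m\le RD_{m'}$ with $R=1-\kappa\varepsilon/8$. The corresponding $r$ lies in $[15/31,\,1/2-2\zeta]$. We may assume $p\ge9$, so that $rp-2\ge p/4$.

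By Lemma 3(a), with the stated probability the chain only occupies models with at most $(1/2-\zeta)K$ non-empty blocks. Let $\mathcal A$ consist of the models with at most $(1/2-\zeta)K+1$ non-empty blocks. It then contains every proposal, and hence the supports of both estimators.

Under $\pi$, the blocks are independently non-empty with probability at least $1/2$. Hoeffding's inequality gives the bound on $\pi(\mathcal A)$. ∎

**Remark 1.** For $N$ polynomial in $p$, any fixed $\varepsilon$ gives an exponential separation from the exact chain. Even errors that tend to zero cause failure at every polynomial run length, provided that $\varepsilon^2p/\ln p\to\infty$.

The failure does not require the optimiser to favour some models over others. When it treats all models alike, the outcome can be computed.

**Theorem 2.** *Let $\zeta\in(0,1)$, and assume Conditions 1 and 2 with $\eta=c_0\zeta$. Suppose that all sequences $W(m,\cdot)$ have the same law, so that (4) defines two numbers $U$ and $D$. From any initial mode, with probability at least $1-Cpt^2e^{-c\zeta^2p}$,*

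$$\Big|\frac{|m_j|}p-\frac U{U+D}\Big|\le\zeta\qquad\text{for all }j\text{ with }\ Cp^2N/\zeta^2\le j\le t.$$

*Proof.* The ratio $|m_j|/p$ lies between the fractions of full and of non-empty blocks. Apply both parts of Lemma 3 with $R=U/D$. ∎

**Remark 2.** Under $\pi$, the ratio $|m|/p$ concentrates at $1/2$. If $U\ne D$, the sampler therefore leaves the bulk of the posterior even when it is started there.

### 3.3 Delaying the updates

The remedy performs the same optimisation at each proposal. It changes only the time at which the result enters the acceptance ratio.

> **Algorithm 2 (delayed updates).** Evaluate proposals and store their estimates as before. During iterations $2^j\le t<2^{j+1}$, base acceptance on the values stored at the end of iteration $2^j-1$. For a model that had not been evaluated by then, use its first estimate.

**Theorem 3.** *Consider any finite model space, any positive posterior, and any proposal kernel whose exact Metropolis–Hastings chain is irreducible. Suppose that the array $W$ takes values in $[1-\varepsilon,1]$, with $\varepsilon\le1/2$, and is independent of the random numbers used to propose and accept. Put $\tau=t_{\rm rel}\{2+\ln(1/\pi_{\min})\}$. From any start, Algorithm 2 satisfies*

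$$E\big|\hat p^{(t)}_{MC}(A)-\pi(A)\big|\le\varepsilon+7\sqrt{\tau/t}\qquad\text{for all }A\subseteq\mathcal M,\ t\ge1.\tag{5}$$

*If $W(m,k)\to1$ almost surely for every $m$, then $\hat p^{(t)}_{MC}\to\pi$ in mean and $\hat p^{(t)}_{RM}\to\pi$ almost surely.*

*Proof.* Condition on the whole array $W$ and on the history before iteration $2^j$. During epoch $j$, the algorithm is a homogeneous Metropolis–Hastings chain $P_j$ with target $\pi_j\propto\pi w_j$, where $1-\varepsilon\le w_j\le1$. Since $\pi_j\ge(1-\varepsilon)\pi$, we have $|\pi_j(A)-\pi(A)|\le\varepsilon$.

Up to a common normalising constant, the Dirichlet form is at least half the exact one, and variances are at most the exact ones. So $P_j$ has relaxation time at most $2t_{\rm rel}$. For $f=1_A-\pi_j(A)$ it follows that

$$\|e^{x(P_j-I)}f\|_\infty\le\min\{1,\ \pi_{\min}^{-1/2}e^{-x/(2t_{\rm rel})}\}.$$

Thus $g=\int_0^\infty e^{x(P_j-I)}f\,dx$ satisfies $(I-P_j)g=f$ and $\|g\|_\infty\le\tau$. Every partial sum of $\sum_{h\ge0}P_j^hf$ is therefore bounded by $2\tau$.

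Expanding the square shows that the sum of $f$ over $l$ consecutive iterations of the epoch has second moment at most $4l\tau$. Let $l_j\le2^j$ be the number of iterations of epoch $j$ up to time $t$. Then

$$E\Big|\hat p^{(t)}_{MC}(A)-\sum_j\frac{l_j}t\pi_j(A)\Big|\le\frac2t\sum_{2^j\le t}\sqrt{2^j\tau}\le7\sqrt{\tau/t},\tag{6}$$

which proves (5).

Each move has at least half its exact probability at all times, so every model is evaluated infinitely often. If $W(m,k)\to1$, then $\pi_j\to\pi$ and $\hat p^{(t)}_{RM}\to\pi$ almost surely. The claim for $\hat p^{(t)}_{MC}$ follows from (6). ∎

**Remark 3.** The same proof gives (5) for the sampler that keeps every first estimate for ever. For our regression $\tau\le Cp^2\Lambda/\delta$. The failure in Theorem 1 is thus caused by the improvements themselves.

## 4 Examples

### 4.1 Example 1. Stochastic gradient descent

Consider the warm-started scheme of Lachmann et al. (2022, Theorem 1), without their optional randomisation. For each model, stochastic gradient descent (SGD) starts at zero and uses step sizes of order $1/j$. It resumes for a fixed number of steps at each proposal, and the running maximum is stored.

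**Corollary 1.** *Let $p$ be a sufficiently large multiple of $3$, let $q=1/2$, and let $1/p\le\varepsilon\le1/2$. There are a regression with $n\le C(p/\varepsilon)^4$ and $t_{\rm rel}\le Cp^2/\varepsilon$, and a tuning of SGD with $O(np/\varepsilon)$ steps per evaluation, such that:*

1. *With probability at least $1-e^{-p}$, every estimate ever stored has relative error at most $\varepsilon$.*
2. *The conclusions of Theorem 1 hold with absolute constants.*

The proof is in Appendix A.2. The optimisation budget is deliberately generous, so the failure cannot be blamed on poor estimates.

### 4.2 Example 2. Averages of unbiased estimates

One might hope to avoid the ratchet by averaging unbiased estimates. Let $W(m,k)$ be the mean of the first $k$ terms of an i.i.d. sequence distributed as $\xi$, independently for each $m$. Assume $\xi\in[1/2,2]$, $E\xi=1$ and $v=\mathrm{Var}\,\xi>0$.

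**Corollary 2.** *For every such $\xi$ there are $s,b>0$ such that the following holds for large $p$, with $N=O(p)$ and constants depending on the law of $\xi$. From any initial mode, with probability at least $1-e^{-cp}$, we have $|m_j|\ge(1/2+b)p$ for all $Cp^3\le j\le e^{cp}$. These models have total posterior mass at most $e^{-cp}$.*

*Proof.* We have $P(\Gamma\ge k)=2^{-k}$, and $E\,W(m,j)W(m,k)=1+v/k$ for $j<k$. Expanding (4) as $s\to0$ gives

$$U=\frac s2-\frac{s^2}4\{1+v(1-\ln2)\}+O(s^3),\qquad D=\frac s2-\frac{s^2}4E\frac1\xi+O(s^3),$$

with absolute constants in the remainders. Now

$$E(1/\xi)-1=E\{(\xi-1)^2/\xi\}\ge v/2>v(1-\ln2).$$

Hence $U>D$ for small $s$. Fix such an $s$, define $b$ by $U/(U+D)=1/2+3b$, and take $\zeta=b$.

By Hoeffding's inequality and a union bound over $m$ and $k$, Condition 2 holds for some $N=O(p)$ outside an event of probability $e^{-p}$. Clip $W(m,k)$ to $[1-\eta,1+\eta]$ for $k\ge N$. This changes the algorithm only on that event, and changes $U$ and $D$ by at most $2^{-N}$. Theorem 2 gives the first claim, and Hoeffding's inequality under $\pi$ gives the second. ∎

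### 4.3 Example 3. A posterior concentrated on one model

So far the posterior has been diffuse. One more covariate makes it decisive. Put

$$Q=\|\mathbf y_0\|^2=\Lambda p,\qquad \nu^2=Q^2/(4\Lambda)-Q/2.$$

Take a unit vector $\mathbf e_0$ orthogonal to all earlier vectors. Add $(Q/\nu)\mathbf e_0$ to the response, and add a covariate $\mathbf x_0\propto\nu\mathbf e_0-\mathbf y_0$.

**Theorem 4.** *Make the assumptions of Theorem 1 on the enlarged model space, and let $\Lambda\ge4p\{p+\ln(1/(s\delta))\}$. Then the full model has posterior probability at least $1-e^{-p}$, and $t_{\rm rel}\le Cp/\delta$. Within $t$ iterations from the null model:*

1. *Algorithm 2 visits the full model with probability at least $1-C\sqrt{p^2\Lambda/(\delta t)}$.*
2. *Algorithm 1 proposes it with probability at most $Cpt^2e^{-c\varepsilon^2p}$.*

*Proof.* For a model $m$ without $\mathbf x_0$, let $\omega(m)\le1$ be its product of block weights. Let $F(m)\in[0,Q]$ be its explained sum of squares, and let $m^+$ be the model with $\mathbf x_0$ added. The residual of $\mathbf x_0$ after regression on $m$ has squared length $\nu^2+Q-F(m)$. Its inner product with the response is $F(m)$. Hence the posterior weight of $m^+$ is

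$$\omega(m^+)=\omega(m)e^{\{G(F(m))-\Lambda\}/2},\qquad G(F)=\frac{F^2}{\nu^2+Q-F}.$$

The function $G$ is increasing and convex, with $G(0)=0$, $G(Q/2)=\Lambda$ and $4\Lambda\le G(Q)\le12\Lambda$.

*Concentration.* If some block is not full, then $F\le Q-\Lambda$, and so $G(F)\le(1-1/p)G(Q)$. Every model other than the full one therefore has at most $e^{-2\Lambda/p}\le e^{-8p}$ times its weight. There are fewer than $2^{p+1}$ of them, which proves the first claim.

*Relaxation time.* Let $f$ vanish at the full model, and put

$$\mathcal E=\sum\min\{\omega(m),\omega(m')\}\,(f(m)-f(m'))^2,$$

the sum being over adjacent pairs. It suffices to show that $\sum\omega f^2\le C\mathcal E/\delta$. Let $\mathcal H$ be the set of models without $\mathbf x_0$ that have $F\ge Q/2$, and let $\mathcal H^+=\{m^+:m\in\mathcal H\}$.

For $m\in\mathcal H^+$ other than the full model, let $\phi(m)$ add the first missing covariate of the first block that is not full. This raises $F$ by at least $\Lambda/2$, and hence $G$ by at least $\Lambda/p$. So

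$$\omega(\phi(m))\ge s\delta e^{\Lambda/(2p)}\omega(m)\ge4p\,\omega(m).$$

Each model has at most $p$ preimages under $\phi$. Summing $f(m)^2\le2(f(m)-f(\phi(m)))^2+2f(\phi(m))^2$ with weights $\omega(m)$ gives $\sum_{\mathcal H^+}\omega f^2\le4\mathcal E$. On $\mathcal H$ we have $\omega(m)\le\omega(m^+)$, so $\sum_{\mathcal H}\omega f^2\le10\mathcal E$.

The set $\mathcal H$ contains at least half of the modes, and hence at least a third of the weight of the models without $\mathbf x_0$. The Poincaré inequality from Proposition 1 therefore bounds the sum of $\omega f^2$ over all those models by $C\mathcal E/\delta$. The remaining models satisfy $\omega(m^+)\le\omega(m)$, so they also contribute at most $C\mathcal E/\delta$.

*Algorithm 2.* We have $\ln(1/\pi_{\min})\le Cp\Lambda$, so $\tau\le Cp^2\Lambda/\delta$. Every $\pi_j$ gives the full model mass at least $1/3$. Claim 1 follows from (6) and Markov's inequality.

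*Algorithm 1.* Consider the version that rejects every proposal to add $\mathbf x_0$. With those iterations deleted, it is the chain of Theorem 1. So, except with the stated probability, it keeps $F\le(1/2-\zeta)Q$, and it never neighbours the full model. In this region $G(F)\le(1-2\zeta)\Lambda$. The actual algorithm thus accepts $\mathbf x_0$ with probability at most $4e^{-\zeta\Lambda}$ per iteration. A union bound proves claim 2. ∎

## 5 Discussion

Keeping the best available estimate looks safe, because it can only make the stored values more accurate. We have shown that accuracy of the stored values, rapid mixing of every intermediate kernel, and consistency do not together make the sampler reliable. Relative errors of size $\varepsilon$ can trap it for $e^{c\varepsilon^2p}$ iterations. Neither renormalisation nor unbiased estimation prevents this.

The cause is that the accuracy of an estimate depends on the direction from which its model is approached. Algorithm 2 removes this dependence within each epoch. It needs one more stored value and a time stamp per model, and no further optimisation. In return, it has both the finite-time accuracy of a fixed approximation and the consistency of the original algorithm.

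It would be useful to know whether mode jumping proposals weaken or strengthen the ratchet, since their local searches also evaluate models unevenly. The same question arises for samplers that refine a surrogate likelihood at proposed points in a continuous space.

## References

Alquier, P., Friel, N., Everitt, R. and Boland, A. (2016). Noisy Monte Carlo: convergence of Markov chains with approximate transition kernels. *Statistics and Computing* 26.

Amir, G., Benjamini, I., Gurel-Gurevich, O. and Kozma, G. (2020). Random walk in changing environment. *Stochastic Processes and their Applications* 130.

Andrieu, C. and Roberts, G. O. (2009). The pseudo-marginal approach for efficient Monte Carlo computations. *Annals of Statistics* 37.

Birrell, J. and Rey-Bellet, L. (2020). Uncertainty quantification for Markov processes via variational principles and functional inequalities. arXiv:1812.05174.

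Chimisov, C., Łatuszyński, K. and Roberts, G. O. (2018). Air Markov chain Monte Carlo. arXiv:1801.09309.

Freedman, D. A. (1975). On tail probabilities for martingales. *Annals of Probability* 3.

Lachmann, J., Storvik, G., Frommlet, F. and Hubin, A. (2022). A subsampling approach for Bayesian model selection. arXiv:2201.13198.

Łatuszyński, K., Roberts, G. O. and Rosenthal, J. S. (2013). Adaptive Gibbs samplers and related MCMC methods. *Annals of Applied Probability* 23.

Li, R. and Park, J. (2026). Recurrence and transience of random walks in monotonically changing environments. arXiv:2609.28848.

Lin, N., Liu, Y. and Smith, A. (2023). Perturbation analysis of Markov chain Monte Carlo for graphical models. arXiv:2312.14246.

Medina-Aguayo, F. J., Lee, A. and Roberts, G. O. (2016). Stability of noisy Metropolis–Hastings. *Statistics and Computing* 26.

Negrea, J. and Rosenthal, J. S. (2021). Approximations of geometrically ergodic reversible Markov chains. *Advances in Applied Probability* 53.

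Reimann, P. (2002). Brownian motors: noisy transport far from equilibrium. *Physics Reports* 361.

## Appendix A. Limitations and an additional proof

### A.1 Limitations

The lower bounds concern constructed data, known variance and add/delete proposals. They do not say how large the effect is on typical data. In particular, we do not claim that they explain the slow convergence observed by Lachmann et al. (2022) with 15 covariates.

Corollary 1 has $q=1/2$ and polynomial $n$. Theorem 4 needs $\Lambda$ of order at least $p^2$, so either $n$ or $1/q$ must be very large there. Theorem 3 assumes uniformly bounded errors and gives no guarantee for crude first estimates.

### A.2 Proof of Corollary 1

We show that there is an absolute $\kappa>0$ with the following property. Let $p$ be large, and let $n\in[p^4,p^9]$ be a power of two satisfying (3). Then SGD can be tuned so that, outside an event of probability $e^{-p}$, its stored ratios agree with an array satisfying Conditions 1 and 3 and

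$$W(m,k)\ge1-\varepsilon/\sqrt k.\tag{7}$$

This suffices. With $s$ and $\eta$ as in Theorem 1, (7) gives Condition 2 for the constant $N=\lceil(\varepsilon/\eta)^2\rceil$. The least power of two above $(s\delta)^{-4}$ is then $O((p/\varepsilon)^4)$ and lies in the required range. All constants below are absolute.

*The design.* Take the vectors $\mathbf e$ to be non-constant columns of a Sylvester–Hadamard matrix, divided by $\sqrt n$. Fix a model $m$. Let $x_i$ be the rows of its design, including the intercept. Let $\Sigma=n^{-1}\sum_ix_ix_i^{\mathsf T}$, and let $\hat\theta$ be the least squares estimate.

The normalised Gram matrix of a block has trace $3$ and determinant

$$\frac{a_1^2}{a_1^2+a_2^2}\cdot\frac{a_2^2}{a_2^2+a_3^2}\ge\frac1{16}.$$

Hence the spectrum of $\Sigma$ lies in $[\mu,3]$, where $\mu=1/36$. For large $p$ we also have

$$\|x_i\|\le2\sqrt p,\qquad 3/4\le|y_i|\le5/4,\qquad \|\hat\theta\|^2\le\Lambda p/(\mu n).$$

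Let $\mathcal B$ be the ball of radius $b=1/(8\sqrt p)$ about zero. Then $\|\hat\theta\|\le b/4$, and on $\mathcal B$ every residual has absolute value in $[1/2,3/2]$.

*The recursion.* With independent uniform indices $I_j$, set $\theta_0=0$ and

$$\theta_j=\theta_{j-1}+\alpha_jx_{I_j}(y_{I_j}-x_{I_j}^{\mathsf T}\theta_{j-1}),\qquad\alpha_j=\frac1{\mu(j+j_0)}.$$

Here $j_0=\lceil C_2p^2\rceil$, and each evaluation makes $T=\lceil C_3np/\varepsilon\rceil$ steps. The constants $C_2,C_3\ge1$ are chosen below. We have

$$\theta_j-\hat\theta=(I-\alpha_j\Sigma)(\theta_{j-1}-\hat\theta)+\alpha_j\xi_j$$

with martingale differences $\xi_j$. While $\theta_{j-1}\in\mathcal B$, these satisfy $\|\xi_j\|\le4\sqrt p$, and their conditional covariance lies between $(\mu/8)I$ and $7I$.

Redefine $\xi_j=0$ after the first exit from $\mathcal B$, and put

$$M_j=\sum_{h\le j}A_{hj}\xi_h,\qquad A_{hj}=\alpha_h\prod_{l=h+1}^j(I-\alpha_l\Sigma).$$

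The scalar bounds on these products telescope, giving $\|A_{hj}\|\le1/\{\mu(j+j_0)\}$. Up to and including the exit time,

$$\|\theta_j-\hat\theta-M_j\|\le\|\hat\theta\|\,j_0/(j+j_0).\tag{8}$$

*Upper bound on the error.* By Freedman (1975), a martingale with increments bounded by $a$ and total conditional variance at most $V$ exceeds $\sqrt{2Vx}+2ax/3$ with probability at most $e^{-x}$. Apply this to the projections of $M_j$ on a $1/2$-net of the unit sphere, of size at most $5^{p+1}$. Take

$$a=\frac{C\sqrt p}{j+j_0},\qquad V=\frac C{j+j_0},\qquad x=6p+2\ln j.$$

Since $px\le C(j+j_0)$, we obtain, outside an event of probability $e^{-3p}$,

$$\|M_j\|^2\le C_1\frac{p+\ln j}{j+j_0}\qquad\text{for all }j\ge1,\tag{9}$$

where $C_1$ does not depend on $C_2$. For large $C_2$ this gives $\|M_j\|\le b/2$. By (8), the iterates then never leave $\mathcal B$.

At the $k$th evaluation, the estimated log marginal likelihood falls short by

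$$\Delta_k=\frac n2(\theta_{kT}-\hat\theta)^{\mathsf T}\Sigma(\theta_{kT}-\hat\theta)\le3C_1n\frac{p+\ln(kT)}{kT}+\frac{3\Lambda pj_0^2}{\mu(kT)^2}.$$

For large $C_3$, and then large $p$, this is at most $\varepsilon/\sqrt k$. So (7) holds on the event (9). Raise any stored ratio below $1-\varepsilon/\sqrt k$ to that value. This preserves independence across models, and changes the array with probability at most $2^pe^{-3p}\le e^{-p}$.

*Lower bound on the first error.* For $T/2\le h\le T$, the smallest singular value of $A_{hT}$ is at least $c/T$. The covariance bound and the orthogonality of martingale increments give $E\|M_T\|^2\ge c|m|/T$.

Always $\|M_T\|\le C\sqrt p$, so the complement of (9) contributes $o(p/T)$ to this expectation. The square of the right side of (8) at $j=T$ is also $o(p/T)$. For $|m|\ge p/4$, it follows that

$$E[\Delta_1;\ (9)\text{ holds}]\ge cnp/T\ge c'\varepsilon.$$

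On this event $\Delta_1\le1/2$, so $1-W(m,1)=1-e^{-\Delta_1}\ge\Delta_1/2$. This proves Condition 3 with an absolute $\kappa$. ∎
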